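\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\vol}{\operatorname{vol}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\im}{\operatorname{Im}}

\title{The Power Series Feedback for the Infinite Horizon Hamilton-Jacobi-Bellman Equation and its High Degree Limit}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study Al'brekht's polynomial feedback outside the domain of convergence of its series, as the degree tends to infinity. For every analytic problem with a nonnegative Lagrangian, the closed loop cost from almost every state outside that domain grows exponentially along a subsequence of degrees. Our main results describe the trajectories. They assume that the nearest complex singularities in the direction of the state are one conjugate pair of power type, and that a transversality condition holds. With a scalar control the trajectories then converge, although the feedback diverges. The limit is the sliding motion that conserves the argument of the singularity. With two or more controls entering through a constant matrix, most trajectories are instead thrown outward in exponentially short time. In every dimension $n\ge2$ there is an open set of fully actuated polynomial problems, containing convex ones, whose basins of attraction within a fixed large ball converge in measure to the bounded domain of convergence.
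\end{abstract}

\section{Introduction}

This paper concerns the feedback that Al'brekht's method \cite{albrekht} produces for the problem of minimizing
\begin{subequations}\label{eq:problem}
\begin{equation}
\int_0^\infty l(x,u)\,dt,\qquad l(x,u)=q(x)+\tfrac12u^Tr(x)u,
\end{equation}
along the trajectories of
\begin{equation}
\dot x=f(x)+g(x)u,\qquad x\in\R^n,\quad u\in\R^m .
\end{equation}
\end{subequations}
The data are analytic. The method computes the Taylor series at the origin of the optimal cost $\pi$ and the optimal control $\kappa$. The system is then run with the truncation $\kappa_d$ of degree $d$. We ask what happens to the closed loop as $d\to\infty$.

Hunt and Krener \cite{HK} motivate their version of the patchy method \cite{NK} by the fact that these series can fail away from the origin even if $\pi$ is smooth everywhere. Their remedy is to expand again at new points. The simpler remedy is to raise the degree, and this works for trajectories that stay in the domain of convergence $\Omega$. Outside $\Omega$ the feedback becomes exponentially large. That does not settle the matter, because a large feedback can be a good stabilizer. We show that the closed loop has a definite asymptotic behavior there, and that it depends on the number of controls.

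The first results, in Theorem \ref{thm:general}, need no information about singularities. For almost every problem with nonlinear polynomial drift, polynomial $q$, constant $g$ and $r=I$, the series has a finite radius of convergence in almost every direction. For every problem with $q\ge0$, the closed loop cost from almost every state outside $\Omega$ is exponentially large for infinitely many $d$.

The main results concern states $x$ for which the series, restricted to the complex line $\{tx\}$, has exactly two singularities on its circle of convergence. We require them to be nonreal and of power type (Definition \ref{def:simple}), and we write them as $t=1/\zeta(x)$ and its conjugate. Let $\phi=\arg\zeta$.

\begin{itemize}
\item Suppose $m=1$, as in \cite{HK}, and $\nabla\phi\cdot g\ne0$. Beyond the boundary of $\Omega$ the closed loop trajectories converge to those of the feedback
\[
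\kappa_s=-\frac{\nabla\phi\cdot f}{\nabla\phi\cdot g},
\]
which holds $\phi$ constant. On the boundary, unless $f$ and $g$ are both tangent to it, every limit obeys Filippov's rule between $\kappa$ and $\kappa_s$ (Theorem \ref{thm:scalar}).

\item Suppose $m\ge2$, $g$ is constant, $r=I$, and the controls can move $|\zeta|$ and $\phi$ independently. Then all but a vanishing proportion of the states outside $\Omega$ are thrown outward in exponentially short time. If $g$ is invertible, they cannot return to the origin without leaving the computational domain (Theorem \ref{thm:several} and Corollary \ref{cor:collapse}).
\end{itemize}

Both behaviors occur for polynomial data (\S\ref{sec:tests}). In a planar problem with a scalar control, $\Omega$ is bounded and yet almost every state is stabilized by $\kappa_d$ for all large $d$. On the other hand, take $n\ge2$, a small $\varepsilon\ne0$, and the convex problem
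\begin{equation}\label{eq:convex}
\dot x=u,\qquad l=\tfrac12\bigl(|x|^2+|x|^4+|u|^2\bigr)+\varepsilon x_1^3 .
\end{equation}
Its linear feedback $\kappa_1$ is globally stabilizing, but the basin of $\kappa_d$ within any ball of radius at least two shrinks in measure to $\Omega$, which is nearly the unit ball. The same collapse occurs on an open set of polynomial problems.

The hypothesis on the singularities is a real restriction. We prove that it is stable when the singularities are folds of the complex stable manifold. We also prove that it holds in generic projective coordinates when the function being expanded is algebraic and analytic on $\R^n$. We do not know whether it holds for almost every polynomial problem. Problems with the symmetry $x\mapsto-x$ are not covered by the main results, since they have additional nearest singularities or a constant $\phi$. For $2\le m<n$ we describe the ejection but do not determine the basin.

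\subsection{The Hamilton-Jacobi-Bellman equations}
For the problem \eqref{eq:problem}, the Hamilton-Jacobi-Bellman (HJB) equations are
\begin{equation}\label{eq:hjb}
\nabla\pi\cdot(f+g\kappa)+l(x,\kappa)=0,\qquad \kappa=-r^{-1}g^T\nabla\pi .
\end{equation}
Their lowest order terms form an algebraic Riccati equation. Al'brekht obtained the higher order terms from a sequence of linear equations. Lukes \cite{lukes} proved that the resulting series converge near the origin when the data are analytic. The graph of $\nabla\pi$ is a piece of the stable manifold of the associated Hamiltonian system; see \cite{SvdS}.

\subsection{Earlier work on the series solution}
Efficient solvers for the coefficients have been developed by Borggaard and Zietsman \cite{BZ} and by Corbin and Kramer \cite{CK}. Error estimates for the feedback, such as those of Breiten, Kunisch and Pfeiffer \cite{BKP}, fix the degree and take the state to be small. Closest to our question is the work of Elias, Sun and Motee \cite{ESM}. For a scalar state they identify the interval of convergence and the rate of convergence inside it. We know of no earlier description of the high degree closed loop outside $\Omega$ when $n\ge2$.

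The tools are borrowed. Lemma \ref{lem:darboux} is the singularity analysis of Darboux and of Flajolet and Odlyzko \cite{FO}, with parameters. Sliding motions as limits of high gain feedback go back to Young, Kokotovi\'c and Utkin \cite{YKU}, and the convention at a discontinuity is that of Filippov \cite{filippov}. Trapping by a rapidly oscillating force is familiar from the wiggly energies of Abeyaratne, Chu and James \cite{ACJ}. The first part of Theorem \ref{thm:general} adapts an argument of P\'erez-Marco \cite{PM}, and Lemma \ref{lem:barrier} rests on Yomdin's bound for near critical values \cite{yomdin}.

\section{Derivation of the high degree form of the feedback}

\subsection{Assumptions on the problem data}\label{sec:assumptions}
Throughout the paper we assume the following.
\begin{enumerate}
\item $f,g,q,r$ are real analytic on $\R^n$, and $r$ is positive definite.
\item $f=Fx+O(|x|^2)$, $g(0)=G$ and $q=\frac12x^TQx+O(|x|^3)$, where $(F,G)$ is stabilizable and $Q$ is positive definite.
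\end{enumerate}
By \cite{lukes}, \eqref{eq:hjb} has an analytic solution $\pi=\frac12x^TPx+O(|x|^3)$ near the origin, with $P$ positive definite, such that the linear part $A$ of $f+g\kappa$ is Hurwitz. The symbols $\pi$ and $\kappa$ denote this solution and its analytic continuations along rays.

The problem has \emph{constant input} if $g\equiv G$ and $r\equiv I$. It is \emph{fully actuated} if, in addition, $G$ is square and invertible.

\subsection{Notation}
Since $\pi$ is the optimal cost, we write $\varpi=3.14\ldots$ for the number. We put $L_v\chi=\nabla\chi\cdot v$. The dot product is bilinear, also for complex vectors. The letters $c$ and $C$ denote positive constants that do not depend on $d$.

For an analytic germ $\chi$ at the origin, $\chi^{[k]}$ is its homogeneous part of degree $k$, and
\[
\chi_d=\sum_{k\le d}\chi^{[k]},\qquad h_\chi(x)=\limsup_{k\to\infty}|\chi^{[k]}(x)|^{1/k}.
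\]
Thus $t\mapsto\chi(tx)$ has radius of convergence $1/h_\chi(x)$. With constant input, $\kappa_d=-G^T\nabla\pi_{d+1}$.

Let $\Omega_\chi$ be the set of real points that have a complex neighborhood on which $\sum\chi^{[k]}$ converges uniformly. Then
\begin{equation}\label{eq:ae}
h_\chi(x)>1\quad\text{for almost every }x\notin\Omega_\chi .
\end{equation}
Indeed, the functions $k^{-1}\log|\chi^{[k]}|$ are plurisubharmonic and locally uniformly bounded above. Let $h^*$ be the upper semicontinuous regularization of $h_\chi$ on $\C^n$. By Hartogs' lemma, real points with $h^*<1$ lie in $\Omega_\chi$. By the theorem of Bedford and Taylor, $\{h_\chi<h^*\}$ is pluripolar, so it meets $\R^n$ in a null set; see \cite{klimek}. Finally, $\{h_\chi=1\}$ is null by homogeneity.

We put $\Omega=\Omega_\kappa$. By homogeneity, the terms of a series decay geometrically near each point of its domain. Cauchy's estimates and Euler's identity therefore give $\Omega_\pi=\Omega$ for a fully actuated problem.

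The \emph{computational domain} is a ball $X_c=\{|x|\le R\}$ of arbitrary fixed radius. The \emph{basin} $\B_d$ consists of the states whose trajectories under
\begin{equation}\label{eq:closed}
\dot x=f(x)+g(x)\kappa_d(x)
\end{equation}
stay in $X_c$ and tend to the origin. The cost $J_d(x)$ is the integral of $l$ along the maximal forward solution of \eqref{eq:closed} from $x$. Let $\Omega_0$ be the open set of states whose trajectories under $\kappa$ stay in $\Omega\cap\{|x|<R\}$ and tend to the origin.

\begin{lemma}\label{lem:inside}
Every compact subset of $\Omega_0$ lies in $\B_d$ for all large $d$.
\end{lemma}

\begin{proof}
On compact subsets of $\Omega$, $\kappa_d\to\kappa$ with all derivatives. Each system \eqref{eq:closed} has linear part $A$, and $A^TP+PA$ is negative definite. Hence a fixed small sublevel set of $x^TPx$ lies in every $\B_d$. The trajectories of $\kappa$ from the compact set enter its interior in bounded time. For large $d$, so do the trajectories of $\kappa_d$.
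\end{proof}

\subsection{Simple singularities}

\begin{definition}\label{def:simple}
Let $\chi$ be a scalar real analytic germ at the origin. A real point $x^0\ne0$ is \emph{simple} for $\chi$ if there are a complex ball $V$ centered at $x^0$, a holomorphic function $\zeta$ on $V$ with $\im\zeta>0$, and a number $\rho>1/|\zeta(x^0)|$ with these properties.
\begin{enumerate}
\item[(a)] $\chi(tx)$ extends holomorphically to all $(t,x)$ with $|t|<\rho$ and $x\in V$, except for the two slits on which $t\zeta(x)$ or $t\overline{\zeta(\bar x)}$ lies in $[1,\infty)$.
\item[(b)] Near $(t,x)=(1/\zeta(x^0),x^0)$, with $y=1-t\zeta(x)$,
\[
\chi(tx)=\alpha(t,x)+y^{\beta}\,b(y^{1/N},x).
\]
Here $\alpha$ and $b$ are holomorphic, $b(0,x^0)\ne0$, $N$ is a positive integer, and $\beta\in\R\setminus\{0,1,2,\dots\}$.
\end{enumerate}
\end{definition}

Poles and algebraic branch points have the form (b). The simple points form an open cone. On this cone $1/\zeta(x)$ is the only singularity on the lower half of the circle of convergence. So $\zeta$ is well defined, real analytic and positively homogeneous of degree one, and $h_\chi=|\zeta|$. We put
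\begin{equation}\label{eq:euler}
\psi=\log|\zeta|,\quad \phi=\arg\zeta,\qquad\text{so that}\qquad x\cdot\nabla\psi=1,\quad x\cdot\nabla\phi=0 .
\end{equation}
A simple point lies in $\Omega_\chi$ exactly when $\psi<0$.

\subsection{The truncated series near a simple point}

\begin{lemma}\label{lem:darboux}
Every simple point $x^0$ has a real neighborhood on which, for large $d$,
\begin{equation}\label{eq:wave}
\chi_d=\chi^\flat+e^{\Psi_d}\cos\Phi_d .
\end{equation}
The functions $\Psi_d$ and $\Phi_d$ are real analytic, and $\Psi_d/d\to\psi$ and $\Phi_d/d\to\phi$ uniformly together with their first derivatives. The function $\chi^\flat$ is the continuation of $\chi$ if $\psi(x^0)\le0$, and is zero if $\psi(x^0)>0$.
\end{lemma}

\begin{proof}
Integration over a small circle gives
\[
\chi_d(x)=\frac1{2\varpi i}\oint\frac{\chi(tx)}{1-t}\,\frac{dt}{t^{d+1}} .
\]
Choose $\rho'<\rho$ slightly larger than $1/|\zeta(x^0)|$, so that (b) and its conjugate hold along the slits up to $|t|=\rho'$. If $\psi(x^0)>0$, take $\rho'<1$. Otherwise $\rho'>1$. Shrink $V$ and expand the contour to the circle $|t|=\rho'$, with a loop around each slit. The pole $t=1$ is not on a slit. It is crossed when $\rho'>1$, and then it contributes $\chi(x)$. This accounts for $\chi^\flat$.

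Fix a small $\delta>0$. Consider the part of the first loop on which $\tau=t\zeta(x)$ runs from $1+\delta$ around $1$ and back. The term $\alpha$ integrates to zero, and what remains is the holomorphic function
\[
\frac{\zeta^d}{2\varpi i}\int\frac{(1-\tau)^\beta\,b((1-\tau)^{1/N},x)}{1-\tau/\zeta}\,\frac{d\tau}{\tau^{d+1}}
=\zeta^dd^{-\beta-1}\left(\frac{b(0,x)}{\Gamma(-\beta)(1-1/\zeta)}+o(1)\right).
\]
The asymptotic formula follows from the substitution $\tau=1+s/d$, dominated convergence and Hankel's integral for $1/\Gamma$. It is uniform on $V$. For real $x$, the corresponding part of the second loop gives the complex conjugate.

After $V$ is shrunk again, the rest of the contour contributes $O(|\zeta|^d(1+\delta/2)^{-d})$. This remainder is holomorphic in $x$ and real for real $x$, since it is the difference of $\chi_d$ and the terms already found. We absorb it in the main term. For real $x$ this gives
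\[
\chi_d=\chi^\flat+\re\bigl(d^{-\beta-1}\gamma_d\,\zeta^d\bigr),
\]
where the $\gamma_d$ are holomorphic and converge uniformly on $V$ to a function without zeros. Set $\Psi_d+i\Phi_d=d\log\zeta-(\beta+1)\log d+\log\gamma_d$ and apply Cauchy's estimates.
\end{proof}

\subsection{Overview of the two limits}
Outside its domain of convergence, a truncation is a wave of amplitude about $e^{d\psi}$. Its crests lie about $1/d$ apart and follow the level sets of $\phi$. A scalar feedback pushes the state along $g$ to the nearest stable zero of this wave and holds it there, so $\phi$ is conserved. Several controls make the state descend the graph of $\pi_{d+1}$ in more than one direction. The state falls into a trough, and then it runs outward because the trough deepens outward. Sections \ref{sec:scalar} and \ref{sec:several} prove these statements. The delicate case is the boundary of $\Omega$, where the amplitude is neither large nor small.

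\section{Failure of the series for general problem data}

The theorem of this section does not use Definition \ref{def:simple}. Its proof follows two lemmas about polynomials.

\begin{theorem}\label{thm:general}
\mbox{}
\begin{enumerate}
\item Consider problems with constant input in which $f$ and $q$ are polynomials of degrees at most $k_f\ge2$ and $k_q\ge2$. For almost every choice of $(f,G,q)$ satisfying \S\ref{sec:assumptions}, $h_\kappa(x)>0$ for almost every $x$.
\item For every problem with $q\ge0$ and almost every $x\notin\Omega$,
\[
\limsup_{d\to\infty}J_d(x)^{1/d}\ge h_\kappa(x)>1 .
\]
\item Suppose the problem is fully actuated and $\pi$ is real analytic on $X_c$. Then almost every $x\in X_c\setminus\Omega$ lies outside $\B_d$ for infinitely many $d$.
\end{enumerate}
\end{theorem}

The first lemma says that a polynomial is nearly constant, in relative terms, on a small ball around a typical point.

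\begin{lemma}\label{lem:flat}
For almost every $x$ and all large $d$,
\[
|\kappa_d(y)-\kappa_d(x)|\le\tfrac12|\kappa_d(x)|\qquad\text{whenever }|y-x|\le \frac{1}{3n\,d^{\,n+4}} .
\]
\end{lemma}

\begin{proof}
Let $p$ be a polynomial of degree at most $d$ in one variable. If $|p'|>\lambda|p|$ at some point, that point is within $d/\lambda$ of a root. Such real points have total measure at most $2d^2/\lambda$.

Take $\lambda=d^{n+4}$. Apply this bound along coordinate lines to every partial derivative of every component $p$ of $\kappa_d$. Inside a fixed cube, and outside a set of measure $Cd^{-2}$, we get $|\partial_j\partial^\alpha p|\le\lambda|\partial^\alpha p|$ for all $\alpha$ and $j$. By the Borel--Cantelli lemma, this holds at almost every $x$ for all large $d$. It implies $|\partial^\alpha p(x)|\le\lambda^{|\alpha|}|p(x)|$. Taylor's formula then gives $|p(y)-p(x)|\le(e^{n\lambda|y-x|}-1)|p(x)|$.
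\end{proof}

The second lemma says that a fully actuated closed loop cannot climb out of a deep trough of the truncated cost.

\begin{lemma}\label{lem:barrier}
For a fully actuated problem there is a constant $C$ such that $\pi_{d+1}\ge-Cd^{\,C}$ on $\B_d$.
\end{lemma}

\begin{proof}
Put $W=\pi_{d+1}$. Along \eqref{eq:closed},
\begin{equation}\label{eq:Wdot}
\dot W=f\cdot\nabla W-|G^T\nabla W|^2 .
\end{equation}
So in $X_c$ we can have $\dot W\ge0$ only where $|\nabla W|\le\gamma$, with $\gamma=\|G^{-1}\|^2\max_{X_c}|f|$.

Let $x\in\B_d$ and $W(x)<0$. The trajectory reaches each level $\ell\in(W(x),0)$, and $\dot W\ge0$ when it first does so. Hence the compact set
\[
\{y\in X_c:\ W(y)=\ell,\ |\nabla W(y)|\le\gamma\}
\]
is not empty. Following \cite{yomdin}, let $y(\ell)$ be its lexicographically least point. This is a semialgebraic curve, smooth except at finitely many $\ell$. The number of variables is fixed, so effective quantifier elimination \cite[Ch.~14]{BPR} describes the curve by $Cd^{\,C}$ polynomials of degree at most $Cd^{\,C}$. It therefore meets almost every hyperplane in at most $Cd^{\,C}$ points, with a larger $C$. By the Cauchy--Crofton formula its length is at most $CRd^{\,C}$. Differentiating $W(y(\ell))=\ell$ gives $1\le\gamma|y'(\ell)|$, so $|W(x)|\le\gamma CRd^{\,C}$.
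\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:general}]
\emph{Part 1.} The Riccati equation says that
\[
F=A+GG^TP,\qquad Q=-A^TP-PA-PGG^TP .
\]
The map $(A,P,G)\mapsto(F,Q,G)$ is polynomial between spaces of equal dimension, so it sends null sets to null sets. By Fubini's theorem we may fix a Hurwitz matrix $A$ and a positive definite $P$. Write $G=\varepsilon G_0$. Let $\vartheta$ consist of $\varepsilon$, $G_0$, the nonlinear coefficients of $f$, and the coefficients of $q$ of degree at least three. For $k\ge3$ the HJB equations read
\[
\nabla\pi^{[k]}\cdot Ax=-q^{[k]}-\sum_{j=2}^{k-1}\nabla\pi^{[j]}\cdot f^{[k+1-j]}
+\frac12\sum_{j=3}^{k-1}G^T\nabla\pi^{[j]}\cdot G^T\nabla\pi^{[k+2-j]} .
\]
The operator on the left is invertible on forms of degree $k$ and depends only on $A$. Thus $\pi^{[k]}$ is defined for every $\vartheta$. By induction it is a polynomial in $\vartheta$ of degree at most $5(k-2)-4$. So the first component $p_k(\vartheta,x)$ of $G_0^T\nabla\pi^{[k+1]}(x)$ has total degree at most $6k$.

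If the assertion fails, then $|p_k|^{1/k}\to0$ on a set of pairs $(\vartheta,x)$ of positive measure. By Egorov's theorem the convergence is uniform on a bounded set $E$ of positive measure. For every ball $B\supset E$, the Remez inequality \cite{BG} gives a constant $C$ such that $\sup_B|p|\le C^{\deg p}\sup_E|p|$ for all polynomials $p$. Hence $|p_k|^{1/k}\to0$ at every real $(\vartheta,x)$.

Now take $\varepsilon=0$ and let $G_0$ vary. The series for $\nabla\pi$ converges absolutely at every real point, and its sum satisfies $\nabla\pi\cdot f+q=0$. Here $Q=-A^TP-PA\ne0$. Take $q$ quadratic, and choose $x^1$ with $q(x^1)\ne0$. Choose the nonlinear terms of $f$ so that $f(x^1)=0$. The equation fails at $x^1$, which is a contradiction.

\emph{Part 2.} By \eqref{eq:ae} we may assume that $h_\kappa(x)>1$. Then $M_d=|\kappa_d(x)|$ satisfies $\limsup M_d^{1/d}=h_\kappa(x)$. Suppose $M_d\ge1$. On the ball of Lemma \ref{lem:flat}, the control has size at least $M_d/2$ and the speed is at most $CM_d$. The trajectory stays in this ball for a time at least $cd^{-n-4}/M_d$. Therefore $J_d(x)\ge cd^{-n-4}M_d$.

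\emph{Part 3.} Since $\Omega=\Omega_\pi$, we may assume that $h_\pi(x)>\lambda>1$. The series
\[
\sum_d\bigl(\pi_d(x)+\lambda^d\bigr)t^d=\frac{\pi(tx)}{1-t}+\frac1{1-\lambda t}
\]
has radius of convergence $1/h_\pi(x)$. It is regular at $t=1/h_\pi(x)$, because $\pi$ is analytic on the segment from $0$ to $x$. By Pringsheim's theorem \cite[\S7.21]{titchmarsh}, a series with eventually nonnegative coefficients is singular at the positive point of its circle of convergence. So $\pi_d(x)<-\lambda^d$ for infinitely many $d$, and Lemma \ref{lem:barrier} finishes the proof.
\end{proof}

\section{The limit of the closed loop for a scalar control}\label{sec:scalar}

In this section $m=1$, and $g$ and $r$ may depend on the state. The functions $\psi$ and $\phi$ are those of the germ $\kappa$. Let $U$ be the open set consisting of $\Omega$ and of the simple points at which
\[
L_g\phi\ne0,\qquad\text{and}\qquad (L_f\psi,L_g\psi)\ne(0,0)\ \text{ if }\psi=0 .
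\]
Put $\kappa_s=-L_f\phi/L_g\phi$, and define a set valued feedback on $U$ by
\[
\kappa_\infty(x)=
\begin{cases}
\{\kappa(x)\}, & x\in\Omega,\\
\text{the closed interval between $\kappa(x)$ and $\kappa_s(x)$}, & \psi(x)=0,\\
\{\kappa_s(x)\}, & \psi(x)>0 .
\end{cases}
\]

\begin{theorem}\label{thm:scalar}
Let $K\subset U$ be compact. Let $x_d:[0,T_d]\to K$ be solutions of \eqref{eq:closed} for an infinite set of degrees, with $T_d\to T<\infty$, and extend them as constants after $T_d$. Then a subsequence converges uniformly. Every such limit is Lipschitz and satisfies
\begin{equation}\label{eq:inclusion}
\dot x\in f(x)+g(x)\kappa_\infty(x)\qquad\text{for almost every }t\in[0,T].
\end{equation}
\end{theorem}

We first set up local equations and prove two lemmas. Around a point of $U\setminus\Omega$ take a small ball, called a \emph{chart}, on which \eqref{eq:wave} holds for $\kappa$ and $L_g\phi$ is bounded away from zero. Write $v=f+g\kappa^\flat$ and drop the index $d$ from $\Psi_d$ and $\Phi_d$. Along a trajectory in the chart,
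\begin{equation}\label{eq:micro}
\dot\Psi=d\,\bigl(a_1+b_1e^\Psi\cos\Phi\bigr),\qquad
\dot\Phi=d\,\bigl(a_2+b_2e^\Psi\cos\Phi\bigr).
\end{equation}
The coefficients depend on $x$ and $d$, and they converge uniformly:
\[
(a_1,b_1,a_2,b_2)\to(\bar a_1,\bar b_1,\bar a_2,\bar b_2)=(L_v\psi,L_g\psi,L_v\phi,L_g\phi).
\]

Two changes of sign affect neither the closed loop nor \eqref{eq:inclusion}. We may replace $(\Phi,\phi)$ by their negatives. We may also replace $(g,u)$ by their negatives, which shifts $\Phi$ by $\varpi$. So we may assume that $b_2\ge c>0$ on the chart, and that $\bar a_2\ge0$ at any one chosen point.

The velocity in \eqref{eq:closed} is unbounded as $d\to\infty$. The next lemma shows that the phase nevertheless has a bounded average speed.

\begin{lemma}\label{lem:speed}
Suppose a trajectory stays in a chart during $[s,t]$. Let $M^\pm$ be the maximum of $\max(\pm a_2,0)$ along it. Then
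\[
-2M^-(t-s)-\frac{4\varpi}d\ \le\ \frac{\Phi(t)-\Phi(s)}d\ \le\ 2M^+(t-s)+\frac{4\varpi}d .
\]
\end{lemma}

\begin{proof}
Where $\cos\Phi\le0$, \eqref{eq:micro} gives $\dot\Phi\le dM^+$. An increase of $\Phi$ by $2\varpi(k+1)$ includes $k$ complete crossings of arcs of length $\varpi$ on which $\cos\Phi\le0$. Hence $k\varpi\le dM^+(t-s)$, which proves the upper bound. For the lower bound, use the arcs on which $\cos\Phi\ge0$.
\end{proof}

On the boundary of $\Omega$ the factor two in this lemma must be improved to one. The amplitude $e^\Psi$ changes appreciably during each turn of the phase, so it cannot be frozen in an averaging argument. We use a function that is monotone along \eqref{eq:micro} instead.

\begin{lemma}\label{lem:boundary}
Suppose trajectories $x_d$ in a chart converge uniformly to a Lipschitz curve $x$ near $t_0$. Suppose that at $t_0$ the derivative $\dot x=v+gw$ exists, that $\psi(x(t))$ and its time derivative both vanish, and that $\bar a_2\ge0$. Then
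\[
0\le\frac{d}{dt}\phi(x(t))\le\bar a_2\qquad\text{at }t=t_0 .
\]
\end{lemma}

\begin{proof}
Evaluate the barred coefficients at $x(t_0)$. At $t_0$ we have
\[
\bar a_1+\bar b_1w=0,\qquad \dot\phi=\bar a_2+\bar b_2w .
\]
Lemma \ref{lem:speed} gives $0\le\dot\phi\le2\bar a_2$. Suppose that $\dot\phi>\bar a_2$. Then $\bar a_2>0$ and $w>0$. If $\bar b_1$ were zero, $\bar a_1$ would be zero too, which the definition of $U$ excludes.

Let $\sigma=\pm1$ be the sign of $\bar b_1$, let $\mu=\bar b_1/\bar a_2$, and put
\[
E=e^{-\Psi}+\mu\sin\Phi .
\]
By \eqref{eq:micro},
\[
\frac1d\dot E=-a_1e^{-\Psi}+(\mu a_2-b_1)\cos\Phi+\mu b_2e^\Psi\cos^2\Phi .
\]
The numbers $-\bar a_1=\bar b_1w$ and $\mu\bar b_2$ both have sign $\sigma$, while $\mu\bar a_2-\bar b_1=0$. Also $2|\cos\Phi|\le e^{-\Psi}+e^\Psi\cos^2\Phi$. So there are $c_0,\delta_0>0$ such that, for large $d$,
\begin{equation}\label{eq:monotone}
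\sigma\dot E\ge c_0d\,\bigl(e^{-\Psi}+|\cos\Phi|\bigr)\qquad\text{for }|t-t_0|\le\delta_0 .
\end{equation}

Fix a small $\delta\in(0,\delta_0]$, and let $I$ be the interval between $t_0$ and $t_0+\sigma\delta/2$. Since $\dot\phi(t_0)>0$, the net increase of $\Phi$ over $I$ is at least a constant times $d$. So $\Phi$ crosses at least $cd$ arcs on which $\cos\Phi\le-\frac12$. Each crossing takes a time at least $c/d$, as in Lemma \ref{lem:speed}. Thus $\int_I|\cos\Phi|\,dt$ is bounded below independently of $d$. As $E\ge-|\mu|$, \eqref{eq:monotone} shows that $E(t_0+\sigma\delta/2)\to\infty$.

Next, $e^{-\Psi}\ge E-|\mu|$. By \eqref{eq:monotone}, $E-|\mu|$ is larger at $t_0+\sigma\delta$ than at $t_0+\sigma\delta/2$ by a factor of at least $e^{c_0d\delta/2}$. So $\Psi(t_0+\sigma\delta)\le-c_0d\delta/2$ for large $d$. In the limit,
\[
\psi(x(t_0+\sigma\delta))\le-c_0\delta/2 .
\]
This holds for all small $\delta$, which is impossible because $\psi(x(t))$ and its derivative vanish at $t_0$.
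\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:scalar}]
Cover $K$ by finitely many charts and balls with closure in $\Omega$. On the balls, $\kappa_d\to\kappa$ uniformly and the velocities are bounded.

On a small chart, $g$ has independent first integrals $\eta=(\eta_1,\dots,\eta_{n-1})$. Since $L_g\phi\ne0$, the functions $(\eta,\phi)$ are coordinates. Along \eqref{eq:closed}, $\dot\eta=L_f\eta$ is bounded. Together with Lemma \ref{lem:speed}, this gives
\[
|x_d(t)-x_d(s)|\le C|t-s|+o(1)
\]
as long as $x_d$ stays in one member of the cover. The cover has a positive Lebesgue number, so the estimate holds whenever $|t-s|$ is below a fixed positive bound and $d$ is large. The Arzel\`a--Ascoli argument gives a uniformly convergent subsequence, and every limit $x$ is Lipschitz.

In $\Omega$ the limit solves $\dot x=f+g\kappa$. In a chart it satisfies $\dot\eta=L_f\eta$. Hence $\dot x=f+gu$ almost everywhere, for some scalar $u(t)$.

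Consider a compact time interval on which $x$ lies in a chart and $\psi>0$. There $e^\Psi\to\infty$ uniformly. For large $d$, \eqref{eq:micro} gives $\dot\Phi>0$ at the even multiples of $\varpi$ and $\dot\Phi<0$ at the odd multiples. So $\Phi$ stays within $2\varpi$ of its initial value. Therefore $\phi(x(t))$ is constant, and $u=\kappa_s$.

Finally, $\psi(x(t))$ has derivative zero at almost every time at which it vanishes. At such a time we use a chart centered at $x(t)$, so that $\kappa^\flat=\kappa$, and apply Lemma \ref{lem:boundary}. The quantity $\dot\phi=L_f\phi+uL_g\phi$ is a nonconstant affine function of $u$. It equals $0$ at $u=\kappa_s$ and $\bar a_2$ at $u=\kappa$. So $u$ lies between $\kappa_s$ and $\kappa$.
\end{proof}

The theorem decides whether a state is eventually stabilized whenever its limit trajectory stays in $U$ and either escapes or crosses transversally into $\Omega_0$.

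\begin{corollary}\label{cor:scalar}
Let $x\in U\setminus\Omega$, and let $x^s$ be the solution of $\dot x=f+g\kappa_s$ that starts at $x$.
\begin{enumerate}
\item If $x^s$ stays in $U\cap\{\psi>0\}$ during $[0,T]$, then the solutions of \eqref{eq:closed} from $x$ converge to $x^s$ uniformly on $[0,T]$. In particular, if $x^s(T)\notin X_c$, then $x\notin\B_d$ for all large $d$.
\item Suppose $x^s$ stays in $U\cap\{|x|<R\}$ up to and including its first point $x'$ with $\psi=0$. Suppose that $\psi$ has negative derivative at $x'$ along both $f+g\kappa_s$ and $f+g\kappa$, and that the trajectory of $\kappa$ from $x'$ lies in $\Omega_0$ at positive times. Then $x\in\B_d$ for all large $d$.
\end{enumerate}
\end{corollary}

\begin{proof}
In the second case, continue $x^s$ for one unit of time by the trajectory of $\kappa$. Near $x'$ every velocity allowed by \eqref{eq:inclusion} strictly decreases $\psi$. So in both cases the curve described is the only solution of \eqref{eq:inclusion} from $x$.

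Stop the solution of \eqref{eq:closed} when its distance from the current point of this curve first equals a small $\delta$. If this happened for infinitely many $d$, Theorem \ref{thm:scalar} would produce a second solution. This proves uniform convergence. In the second case the curve ends in the open set $\Omega_0$, and Lemma \ref{lem:inside} applies.
\end{proof}

In the plane, \eqref{eq:euler} shows that the sliding motion follows rays from the origin, whatever the cost is. For example, let $\dot x_1=x_2$ and $\dot x_2=f_2(x)+u$. On $U\cap\{\psi>0\}$ the limit is
\[
\dot x=\frac{x_2}{x_1}\,x ,
\]
which involves neither $f_2$ nor $l$. States of this set with $x_1x_2<0$ are carried to the boundary of $\Omega$. Those with $x_1x_2>0$ lie outside $\B_d$ for all large $d$.

\section{The limit of the closed loop for several controls}\label{sec:several}

In this section the problem has constant input and $m\ge2$. The functions $\psi$ and $\phi$ are those of the germ $\pi$. Let $U$ now be the open set of simple points at which $\psi>0$ and the vectors $G^T\nabla\psi$ and $G^T\nabla\phi$ are linearly independent.

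\begin{theorem}\label{thm:several}
Let $K'\subset U$ be compact, and let $K$ be a compact subset of its interior. There are $c>0$, numbers $\epsilon_d\to0$, and sets $E_d$ with $\vol E_d\le\epsilon_d$, such that the following holds for large $d$. The solution $x_d$ of \eqref{eq:closed} from any $x\in K\setminus E_d$ leaves $K'$ before time $e^{-cd}$. Until it leaves,
\begin{equation}\label{eq:outward}
\psi(x_d(t))\ge\psi(x)+c\int_0^t|\dot x_d|\,dt'-\epsilon_d ,
\end{equation}
and $\pi_{d+1}\le-e^{cd}$ at the point where it leaves.
\end{theorem}

Put $W=\pi_{d+1}$. Cover $K'$ by finitely many neighborhoods from Lemma \ref{lem:darboux}. On each of them
\begin{equation}\label{eq:gradW}
W=e^\Psi\cos\Phi,\qquad
\nabla W=d\,e^\Psi\bigl(\cos\Phi\,\nabla\psi-\sin\Phi\,\nabla\phi+o(1)\bigr),
\end{equation}
and $\Psi=d(\psi+o(1))\ge cd$. Before proving the theorem we show that most trajectories fall into a trough of $W$ at once.

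\begin{lemma}\label{lem:trough}
For every $\epsilon>0$ and all large $d$ there is a set of volume at most $C\epsilon$, with $C$ independent of $\epsilon$, that has the following property. From every $x\in K$ outside this set, the trajectory reaches a point with $W\le-e^{d(\psi(x)-\epsilon)}$ along an arc of length at most $\epsilon$.
\end{lemma}

\begin{proof}
Change the time by $ds/dt=d^2e^\Psi$. By \eqref{eq:gradW}, $|dx/ds|\le C/d$ and $|d\Psi/ds|\le C$. Define $\varrho(x)>0$ and $\omega(x)\in(-\varpi/2,\varpi/2)$ by
\[
\varrho e^{i\omega}=|G^T\nabla\phi|^2+i\,G^T\nabla\phi\cdot G^T\nabla\psi .
\]
Substituting \eqref{eq:gradW} into $\dot x=f-GG^T\nabla W$ gives
\[
\frac{d\Phi}{ds}=\varrho\sin(\Phi-\omega)+o(1).
\]
On a bounded interval of $s$ the state moves by $O(1/d)$. So $\varrho$ and $\omega$ may be frozen at the initial point, with an error that is uniformly $o(1)$.

Suppose that the initial value of $\Phi-\omega$ is at distance at least $\epsilon$ from $2\varpi\mathbb Z$. The solution of the frozen equation tends to $\omega+\varpi$ modulo $2\varpi$, where the cosine is $-\cos\omega\le-c$. Hence there is a value $s_\epsilon$, independent of $x$ and $d$, at which $\cos\Phi\le-c/2$ for large $d$. By then the arc length is at most $Cs_\epsilon/d$, and $\Psi$ has changed by at most $Cs_\epsilon$. This gives the conclusion for such $x$.

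It remains to measure the other initial points. Cover $K$ by finitely many small cubes. Since $\nabla\phi\ne0$, on each cube some partial derivative of $\Phi-\omega$ lies between $cd$ and $Cd$ in absolute value. A segment in that coordinate direction meets the excluded set in at most $Cd$ intervals, each of length at most $C\epsilon/d$. Fubini's theorem completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:several}]
By linear independence and \eqref{eq:gradW}, for every value of $\Phi$,
\[
|G^T\nabla W|\ge c\,d\,e^\Psi,\qquad |\nabla W|\le C\,d\,e^\Psi\qquad\text{on }K'.
\]
Since $f$ is bounded, \eqref{eq:Wdot} gives $\dot W\le-cd^2e^{2\Psi}$. It follows that $cd\,e^\Psi\le|\dot x_d|\le Cd\,e^\Psi$. Once $W$ is negative it stays negative in $K'$, and since $|W|\le e^\Psi$,
\[
\frac{d}{dt}\log(-W)\ge c\,d^2e^\Psi\ge c'd\,|\dot x_d| .
\]

Integrate this from the point given by Lemma \ref{lem:trough}, and use $\log(-W)\le\Psi=d(\psi+o(1))$. The result is \eqref{eq:outward} with $C\epsilon$ in place of $\epsilon_d$. The same inequality holds on the initial arc, whose length is at most $\epsilon$.

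As $\psi$ is bounded on $K'$, the length travelled in $K'$ is bounded. The speed is exponentially large, so the trajectory leaves in exponentially short time. At that moment $W\le-e^{d(\psi(x)-\epsilon)}$. Finally, let $\epsilon$ tend to zero sufficiently slowly with $d$.
\end{proof}

\begin{corollary}\label{cor:collapse}
Suppose the problem is fully actuated, and almost every point of $X_c\setminus\Omega$ is simple for $\pi$ with $\nabla\phi\ne0$. Then
\[
\vol(\B_d\setminus\Omega)\to0\qquad\text{and}\qquad\vol(\Omega_0\setminus\B_d)\to0 .
\]
\end{corollary}

\begin{proof}
By \eqref{eq:euler}, $\nabla\psi$ and $\nabla\phi$ are independent wherever $\nabla\phi\ne0$. So compact subsets $K$ of $U$ exhaust $X_c\setminus\Omega$ up to a null set. From $K\setminus E_d$ the trajectory reaches a point where $\pi_{d+1}\le-e^{cd}$. By Lemma \ref{lem:barrier} that point is not in $\B_d$ for large $d$. Since $\B_d$ is forward invariant, neither is the initial point. The second limit follows from Lemma \ref{lem:inside}.
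\end{proof}

\section{Sufficient conditions for simple singularities}

\subsection{Folds of the complex stable manifold}
Consider polynomial problems with constant input and fixed degrees, and let $\vartheta$ denote their coefficients. The Hamiltonian
\[
H(x,p)=p\cdot f(x)-\tfrac12G^Tp\cdot G^Tp+q(x)
\]
defines a flow on $\C^{2n}$. By the analytic stable manifold theorem, $\pi$ is holomorphic on a small ball, jointly with $\vartheta$ near a given value $\vartheta^0$.

For $\theta$ in this ball, follow the flow backward for a real time $T$ from $(\theta,\nabla\pi(\theta))$. Where it exists, call the endpoint $(X(\theta),\Pi(\theta))$. Let $a(\theta)$ be $\pi(\theta)$ plus the integral of $l(x,-G^Tp)$ along this arc. These functions are holomorphic in $(\theta,\vartheta)$, and $(X,\Pi)$ is an immersion. Near $\theta=0$ we have $a=\pi\circ X$ and $\Pi=\nabla\pi\circ X$. By analytic continuation,
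\begin{equation}\label{eq:lagrangian}
da=\Pi\cdot dX,\qquad H(X,\Pi)=0
\end{equation}
on the component of the domain that contains the origin.

\begin{definition}\label{def:fold}
A real vector $x^0$ is a \emph{fold direction} if, for some $T$ and some nonreal $t_0$, there is a continuous map $\theta(t)$ on $|t|\le|t_0|$ with these properties.
\begin{enumerate}
\item $\theta(0)=0$ and $X(\theta(t))=tx^0$.
\item $DX(\theta(t))$ is invertible for $t\ne t_0,\bar t_0$.
\item At $\theta(t_0)$ the kernel of $DX$ is spanned by one vector $\nu\ne0$, and neither $x^0$ nor $D^2X(\nu,\nu)$ lies in the range of $DX$.
\end{enumerate}
\end{definition}

The point $t_0x^0$ is a complex conjugate point of the most ordinary kind. The next proposition shows that such singularities are simple and survive perturbation of the data.

\begin{proposition}\label{prop:fold}
Let $x^0$ be a fold direction for $\vartheta^0$. For all real $(x,\vartheta)$ near $(x^0,\vartheta^0)$, the point $x$ is simple for $\pi$, with $\beta=3/2$. Both $\zeta$ and the continuation of $\pi$ off the slits depend analytically on $(x,\vartheta)$. If $m=1$ and $G$ is not in the range of $DX(\theta(t_0))$, then $x$ is also simple for $\kappa$, with the same $\zeta$.
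\end{proposition}

\begin{proof}
Uniqueness of lifts gives $\theta(\bar t)=\overline{\theta(t)}$, so we may assume $\im t_0<0$. Since $x^0$ is not in the range of $DX$, the equation $X(\theta)=tx^0$ defines a smooth curve near $(\theta(t_0),t_0)$, with tangent $(\nu,0)$. Differentiating twice along this curve gives
\[
D^2X(\nu,\nu)+DX\,\theta''=t''x^0 .
\]
So $t''\ne0$, and $t$ has a nondegenerate critical point on the curve. By the holomorphic Morse lemma with parameters, for nearby $(x,\vartheta)$ the curve $X(\theta)=tx$ has a coordinate $w$ such that
\[
w^2=1-t\,\zeta(x,\vartheta),
\]
with $\zeta$ holomorphic. The conjugate statement holds at $\bar t_0$.

At all other points of the closed disc, the implicit function theorem solves $X(\theta)=tx$ for $\theta$. By compactness and local uniqueness, these solutions join to a holomorphic solution on a slightly larger disc with two slits. Then $\pi(tx)=a(\theta)$ gives property (a) of Definition \ref{def:simple}.

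By \eqref{eq:lagrangian}, $d\Pi\wedge dX=0$. Hence the nonzero vector $D\Pi\,\nu$ annihilates the range of $DX$, which is a hyperplane not containing $x^0$. So $D\Pi\,\nu\cdot x^0\ne0$. Along the curve,
\[
\frac{da}{dw}=-\frac{2w}{\zeta}\,\Pi\cdot x .
\]
Therefore the odd part of $a$ begins with a nonzero multiple of $w^3$. The even part is holomorphic in $w^2$. This is property (b) with $\beta=3/2$. Under the last hypothesis we also have $D\Pi\,\nu\cdot G\ne0$. Then $\kappa=-G^T\Pi$ has property (b) with $\beta=1/2$.
\end{proof}

\subsection{Algebraic solutions in generic coordinates}
The truncations of $\pi$ and $\kappa$ depend on the coordinates of the state space. For algebraic solutions, ties between singularities and constant phases disappear after a generic projective change of coordinates.

\begin{proposition}
Let $n\ge2$, and let $\chi$ be algebraic and real analytic on $\R^n$. For $e\in\R^n$ put $\chi^e(x)=\chi(x/(1-e\cdot x))$. For almost every $(x,e)$ with $2|e\cdot x|<h_\chi(x)$, the point $x$ is simple for $\chi^e$ and $\nabla\phi(x)\ne0$.
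\end{proposition}

\begin{proof}
All branches of $\chi$ are holomorphic off an algebraic hypersurface $\Sigma$. Near a smooth point of $\Sigma$ with local equation $y=0$, each branch is a convergent Puiseux series in $y$ with holomorphic coefficients. Either the branch is holomorphic, or it has a first term, not identically zero, whose exponent is not a nonnegative integer.

The singular points of $\Sigma$ and the zeros of these leading coefficients lie in countably many analytic sets of dimension at most $n-2$. For almost every real $x$, the punctured complex line through $x$ misses these sets. It also meets $\Sigma$ transversally, at finitely many points $x/\zeta_j(x)$, where the $\zeta_j$ are holomorphic near $x$. At each of these points, every branch is either holomorphic or of the form (b).

Now $\chi^e(tx)=\chi(x/(t^{-1}-e\cdot x))$. Its possible singularities are at $t^{-1}=e\cdot x$ and $t^{-1}=\zeta_j+e\cdot x$. The same formula gives
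\[
h_{\chi^e}(x)\ge h_\chi(x)-|e\cdot x|>|e\cdot x| .
\]
So the first candidate lies outside the closed disc of convergence. All real points of that disc are regular, since $\chi$ is analytic on $\R^n$.

For all but finitely many values of $e\cdot x$, the equality $|\zeta_j+e\cdot x|=|\zeta_k+e\cdot x|$ forces $\zeta_j$ to equal $\zeta_k$ or $\bar\zeta_k$. The circle of convergence then carries exactly one conjugate pair, and $x$ is simple. Finally,
\[
\nabla\phi=\im\frac{\nabla\zeta_j+e}{\zeta_j+e\cdot x}
\]
for a nonreal $\zeta_j$. For a given $j$ and a given value of $e\cdot x$, this vanishes for at most one $e$.
\end{proof}

\section{Test problems}\label{sec:tests}

The conclusions of this section are proved, and no numerical computation is involved. We take $R\ge2$.

\subsection{Fully actuated problems whose basins collapse}
Let $n\ge2$ and $q_0=\frac12(x\cdot x)(1+x\cdot x)$. Fix degrees $k_f\ge1$ and $k_q\ge4$.

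\begin{theorem}
The problem $(f,G,q)=(0,I,q_0)$ has a neighborhood $\mathcal N$, among polynomial problems of these degrees, with the following property. On an open subset of $\mathcal N$ of full measure, $\Omega$ lies in $\{|x|<2\}$ and
\[
\vol(\B_d\setminus\Omega)+\vol(\Omega\setminus\B_d)\to0 .
\]
This subset contains \eqref{eq:convex} for all small $\varepsilon\ne0$.
\end{theorem}

\begin{proof}
The unperturbed optimal cost is $\frac13((1+x\cdot x)^{3/2}-1)$. Direct substitution shows that its complex stable manifold is parametrized by
\begin{equation}\label{eq:param}
x=\frac{2\xi}{1-\xi\cdot\xi},\qquad p=\frac{1+\xi\cdot\xi}{1-\xi\cdot\xi}\,x,
\end{equation}
and that the flow on it is $\dot\xi=-\xi$.

For a real unit vector $x^0$, the disc $\{tx^0:|t|\le1\}$ lifts to $\xi=\sigma x^0$, where $\sigma=t/(1+\sqrt{1+t^2})$. The square root has nonnegative real part. So $|\sigma|<1$ except at $t=\pm i$, where $\sigma=\pm i$. The forward trajectories from the lifted disc therefore avoid $\xi\cdot\xi=1$ and tend uniformly to the origin. For large $T$ we may use $\xi$ in place of $\theta$ in Definition \ref{def:fold}.

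The derivative of $x$ with respect to $\xi$ has the eigenvalue $2/(1-\sigma^2)$ on the orthogonal complement of $x^0$. Along $x^0$ it has the eigenvalue $2(1+\sigma^2)/(1-\sigma^2)^2$, whose only zeros are simple ones at $\sigma=\pm i$. So every $x^0$ is a fold direction.

Apply Proposition \ref{prop:fold} and the compactness of the sphere. We obtain a connected neighborhood $\mathcal N$ on which every $x\ne0$ is simple for $\pi$. On the unit sphere $\zeta$ is $C^1$ close to $i$. Near the closed unit ball, $f+G\kappa$ is $C^1$ close to $-\sqrt{1+|x|^2}\,x$. After shrinking $\mathcal N$, the set $\Omega$ is close to the unit ball, this field points strictly inward on its boundary, and $x\cdot\dot x\le-\frac12|x|^2$ inside. Thus $\Omega_0=\Omega$.

It remains to show that $\phi$ is not constant. Take $f=0$, $G=I$ and $q=q_0+\varepsilon x_1^3$. By \eqref{eq:param}, $p=0$ at the unperturbed folds. So $p=O(\varepsilon)$ at the perturbed ones, and $H=0$ gives $q(x/\zeta)=O(\varepsilon^2)$. For a real unit vector $x$ and $t=1/\zeta$, this says that
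\[
\tfrac12(1+t^2)+\varepsilon tx_1^3=O(\varepsilon^2),\qquad\text{so}\qquad t=-i-\varepsilon x_1^3+O(\varepsilon^2).
\]
For small $\varepsilon\ne0$, $\phi$ therefore takes different values at the first two coordinate vectors.

The difference of these two values is analytic on $\mathcal N$. It is thus nonzero on an open subset of full measure. There $\phi$ is a nonconstant analytic function on the connected set $\R^n\setminus\{0\}$, so $\nabla\phi\ne0$ almost everywhere. Corollary \ref{cor:collapse} gives the conclusion.
\end{proof}

For \eqref{eq:convex} we have $\kappa_1=-x$, so $\B_1$ is all of $X_c$. The Lagrangian is convex for small $\varepsilon$, because the Hessian of $q_0$ is at least $(1+2|x|^2)I$. Raising the degree gives up almost everything outside $\Omega$.

\subsection{A scalar control that stabilizes where it diverges}
Let $y=x_2+x_1^2$, and consider
\begin{equation}\label{eq:planar}
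\dot x_1=-x_1,\qquad \dot x_2=2x_1^2+u,\qquad l=x_1^2+\tfrac12(y^2+y^4+u^2).
\end{equation}
Like the test problem of \cite{HK}, this one is solved by a change of variables. Since $\dot y=u$,
\[
\pi=\tfrac12x_1^2+\tfrac13\bigl((1+y^2)^{3/2}-1\bigr),\qquad \kappa=-y\sqrt{1+y^2}.
\]
The optimal cost is analytic and is a strict Lyapunov function on the whole plane.

\begin{theorem}
For the problem \eqref{eq:planar}, the domain of convergence is the bounded set
\[
\Omega=\Bigl\{|x_2|<\frac{1-x_1^4}{\sqrt{1+x_1^4}}\Bigr\}.
\]
Every state with $|x|<R$ and $x_1x_2\ne0$ belongs to $\B_d$ for all large $d$.
\end{theorem}

\begin{proof}
The singularities of $\kappa(tx)$ are the roots of $tx_2+t^2x_1^2=\pm i$. They are simple roots, so they are square root branch points. With the principal square root, put
\[
\Delta=\sqrt{x_2^2+4ix_1^2},\qquad z=\tfrac12\bigl(|x_2|+\Delta\bigr).
\]
The reciprocals of the roots have moduli $\frac12\bigl||x_2|\pm\Delta\bigr|$. Hence $\Omega=\{|z|<1\}$. If $x_2\ne0$, the larger modulus belongs to exactly one nonreal conjugate pair. So $x$ is simple, with $\zeta=i\bar z$ for $x_2>0$ and $\zeta=iz$ for $x_2<0$.

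On the boundary write $z=e^{i\alpha}$. The identity $|x_2|=z-ix_1^2/z$ gives $\tan\alpha=x_1^2$ and $|x_2|=(1-x_1^4)\cos\alpha$. This is the stated formula for $\Omega$.

Next,
\begin{equation}\label{eq:dz}
\frac{\partial\log z}{\partial x_2}=\frac{\operatorname{sign}x_2}{\Delta}.
\end{equation}
The real and imaginary parts of this number are both nonzero when $x_1x_2\ne0$. So all such points lie in the set $U$ of \S\ref{sec:scalar}. The vector $-x$ has the form $f+gu$ and conserves $\phi$. The sliding motion is therefore $\dot x=-x$. It stays off the axes and reaches the boundary of $\Omega$ with $\dot\psi=-1$.

It remains to show that the optimal flow enters $\Omega$ strictly. That flow is
\[
\dot x=-x+(0,D),\qquad D=x_1^2-y\bigl(\sqrt{1+y^2}-1\bigr).
\]
On the boundary, $|x_1|\le1$ and $|x_2|\le1-x_1^4$. So $-1\le y\le\frac54$, which gives $-0.76<D<x_1^2+0.42$. Also $|\Delta|\ge2|x_1|$, and $2=2|z|\le|x_2|+|\Delta|\le2|\Delta|$. If $x_1^2\le\frac12$, then $|D|<1\le|\Delta|$. Otherwise $|D|<2x_1^2\le|\Delta|$. By homogeneity and \eqref{eq:dz},
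\[
\frac{d}{dt}\log|z|\le-1+\frac{|D|}{|\Delta|}<0
\]
on the boundary, with one sided derivatives where $x_2=0$.

Thus $\Omega$ is forward invariant. All optimal trajectories tend to the origin, so $\Omega_0=\Omega$. Lemma \ref{lem:inside} and Corollary \ref{cor:scalar} complete the proof.
\end{proof}

The sliding motion does not depend on the solvability of this example. The stable manifold of \eqref{eq:planar} is parametrized by $x_1$ and $\sigma$, with $y=2\sigma/(1-\sigma^2)$. The computation after \eqref{eq:param} shows that $(0,1)$, which equals $G$, is a fold direction. By Proposition \ref{prop:fold}, a cone around it consists of simple points for all nearby polynomial problems. On a smaller cone off the axis, $L_g\phi$ remains nonzero, and Theorem \ref{thm:scalar} applies there.

Stabilization outside $\Omega$ is not cheap. By Theorem \ref{thm:general}, the cost from almost every such state is exponentially large for infinitely many $d$, even though the trajectories converge.

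\end{document}
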